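\documentclass{llncs}
\usepackage{amsfonts,amsmath,amssymb,times}
\newcommand{\Lg}{\mathbf{L}}
\newcommand{\Lmin}{\mathbf{L}_{\min}}
\newcommand{\Lequ}{\mathbf{L}_{\mathbf{equ}}}
\newcommand{\Cmin}{\mathcal{C}_{\min}}
\newcommand{\Cequ}{\mathcal{C}_{\mathbf{equ}}}
\newcommand{\IPAL}{\mathbf{IPAL}}
\newcommand{\IPL}{\ensuremath{(\mathbf{IPL})}}
\newcommand{\MP}{\ensuremath{(\mathbf{MP})}}
\newcommand{\NEC}{\ensuremath{(\mathbf{NEC})}}
\newcommand{\MA}[1]{\ensuremath{(\mathbf{MA}#1)}}
\newcommand{\RA}[1]{\ensuremath{(\mathbf{RA}#1)}}
\newcommand{\tr}{\mathrel{\triangleright}}
\newcommand{\sees}{\rightsquigarrow}
\begin{document}
\title{A short completeness proof for minimal intuitionistic
public announcement logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Balbiani, van Ditmarsch, Gencer and Lerouvillois have shown that their
single-agent intuitionistic public announcement logics $\Lmin$ and $\Lequ$ are
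sound and complete, the former for all birelational frames and the latter for
those in which the modal relation is an equivalence relation. We give a short,
self-contained proof of both results. It rests on one lemma, which splits a
finite set of formulas by means of a cut rule, and on one finite model. The
witnesses needed for $\Lequ$ come from the same lemma as those needed for
$\Lmin$, applied to a formula with one more disjunct. The proof also shows that
both logics have the finite model property and are decidable.
\end{abstract}

\section{Introduction}

Intuitionistic public announcement logic $\IPAL$~\cite{MPS} describes how
truthful announcements change knowledge when the underlying propositional logic
is intuitionistic. Its models $(W,{\leq},R,V)$ carry a preorder $\leq$ and a
modal relation $R$, usually tied together by confluence conditions. Balbiani, van
Ditmarsch, Gencer and Lerouvillois~\cite{BDGL} have shown how to do without these
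conditions. They keep reduction axioms available by trading $\square$ for a
binary operator $\tr$ of relativized necessity. They then prove that a logic
$\Lmin$ axiomatizes the class $\Cmin$ of all frames, and that a logic $\Lequ$
axiomatizes the class $\Cequ$ of frames in which $R$ is an equivalence relation.

Most of their proof is devoted to two existence
lemmas~\cite[Propositions~7 and~8]{BDGL}. Beyond the usual Lindenbaum Lemma,
these take three applications of Zorn's Lemma. Two of the applications concern
pairs of sets of formulas, and each of these two is followed by a verification
that the maximal pair provides a prime theory with the right accessibility
properties. Two canonical models are then built. As the second one is not known
to be transitive, truth has to be transferred from it to a third model.

\medskip
In this article, we replace these constructions by a finite argument with three
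steps. First, $\rightarrow$ and $\tr$ obey the same cut rule. Applying it once to
each member of a finite set $\Sigma$ of formulas gives a splitting lemma, of
which the Lindenbaum Lemma and the existence lemma for $\Lmin$, both relative to
$\Sigma$, are instances. Second, and this is the main point, the existence lemma
for $\Lequ$ needs no construction of its own. A set $\Delta\subseteq\Sigma$ is
described by the conjunction $\Delta^{+}$ of its members and the disjunction
$\Delta^{-}$ of the other formulas of $\Sigma$. Every formula that forbids an
arrow towards $\Delta$ implies the single formula $\Delta^{+}\tr\Delta^{-}$.
Hence, in order to find a successor of $\Delta$ which witnesses the failure of
$A\tr B$ and which also has an arrow back to $\Delta$, it is enough to apply the
splitting lemma to
\[
A\tr\bigl(B\vee(\Delta^{+}\tr\Delta^{-})\bigr).
\]
Third, we take ordered pairs of finite theories as worlds from the outset. One
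definition and one truth lemma then serve for both logics, and there is nothing
to transfer.

\medskip
Several ingredients are borrowed. From~\cite{BDGL} we keep three ideas concerning
$\Lequ$: passing to a theory that is maximal among those omitting $A\tr B$ before
using the symmetry axiom on a conjunction of members and a disjunction of
non-members, requiring the canonical relation in both directions, and obtaining
transitivity by giving each edge its own copies of its endpoints. The splitting
lemma is a finite form of Scott's argument for entailment
relations~\cite{Scott}. Reasoning with formulas that describe finite theories is
the method of Kozen and Parikh~\cite{KP}. The elimination of announcements goes
back to Plaza~\cite{Plaza}; see~\cite{WC} for the role of the composition axiom
in it. Finally, $\tr$ is an intuitionistic strict implication, and its postulates
in $\Lmin$ are a variant of those of the base preservativity logic $\mathbf{iP}$,
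whose completeness and finite model property are known~\cite{Iemhoff,IJZ,LV};
see~\cite{CJ} for the algebraic side and~\cite{GL} for a recent account.
Accordingly, we do not claim the finite model property of $\Lmin$ as a new fact.
For $\Lequ$, we know of no earlier proof of this property, and the computability
of both logics is left to future work in~\cite{BDGL}.

\medskip
Sections~\ref{sec:syntax} and~\ref{sec:semantics} recall the language and its
models. Section~\ref{sec:axiomatization} recalls the two logics, derives the cut
rule, eliminates announcements and proves soundness. Section~\ref{sec:theories}
contains the splitting lemma and its applications, and
Section~\ref{sec:completeness} builds the model. The results are the following.

\medskip\noindent
{\bf Propositions~\ref{prop:soundness} and~\ref{prop:completeness}.}
$\Lmin$ is sound and complete with respect to $\Cmin$, and $\Lequ$ is sound and
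complete with respect to $\Cequ$. In both cases, finite frames suffice.

\medskip\noindent
{\bf Proposition~\ref{prop:decidability}.}
$\Lmin$ and $\Lequ$ are decidable.

\medskip\noindent
The proofs presuppose only elementary facts about intuitionistic propositional
logic, for which see~\cite{CZ}. For background on announcements, see~\cite{DHK}.

\section{Syntax}\label{sec:syntax}

The language, the semantics and the logics are those of~\cite{BDGL}. Starting
from a countably infinite set of {\em atoms}\/ $p,q,\ldots$, {\em formulas}\/ are
generated by the grammar
\[
A::=p\mid\bot\mid\top\mid(A\vee A)\mid(A\wedge A)\mid(A\rightarrow A)\mid
(A\tr A)\mid[A]A.
\]
The connectives $\neg$ and $\leftrightarrow$ are defined as usual. The prefix
$[A]$ binds most tightly, and $\vee$ and $\wedge$ bind more tightly than
$\rightarrow$ and $\tr$. The empty conjunction is $\top$ and the empty
disjunction is $\bot$. A formula in which no announcement $[\,\cdot\,]$ occurs is
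called {\em modal}.

\section{Semantics}\label{sec:semantics}

A {\em frame}\/ $(W,{\leq},R)$ consists of a nonempty set, a preorder on it and
an arbitrary binary relation on it. The class of all frames is $\Cmin$. Those in
which $R$ is an equivalence relation form the class $\Cequ$. A {\em model}\/
$M=(W,{\leq},R,V)$ adds to a frame a map $V$ sending each atom to an upward
closed subset of $(W,{\leq})$. Truth is defined pointwise for $\bot$, $\top$,
$\vee$ and $\wedge$, and otherwise by:
\begin{itemize}
\item $M,s\models p$ iff $s\in V(p)$;
\item $M,s\models A\rightarrow B$ iff $M,t\models B$ whenever $s\leq t$ and
$M,t\models A$;
\item $M,s\models A\tr B$ iff $M,u\models B$ whenever $s\leq t$, $tRu$ and
$M,u\models A$;
\item $M,s\models[A]B$ iff $M^{+A},t\models B$ whenever $s\leq t$ and
$M,t\models A$.
\end{itemize}
Here $M^{+A}$ is $M$ restricted to the worlds at which $A$ holds. Truth is
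{\em hereditary}: if $M,s\models A$ and $s\leq t$, then $M,t\models A$. This is
built into the four clauses above and is preserved by $\vee$ and $\wedge$. It
follows that
\begin{equation}\label{eq:local}
\text{if } M,s\models A\text{, then: }\quad
M,s\models[A]B\ \text{ iff }\ M^{+A},s\models B.
\end{equation}
A formula is {\em valid}\/ on a class of frames when it holds at every world of
every model based on a frame of that class.

\section{Axiomatization}\label{sec:axiomatization}

The logic $\Lmin$ is the set of formulas derivable from the following axioms and
rules, in which $p$ is any atom and $A,B,C,D$ are any formulas:
\begin{description}
\item[\IPL] all substitution instances of theorems of intuitionistic
propositional logic,
\item[\MP] from $A$ and $A\rightarrow B$, infer $B$,
\item[\MA1] $A\tr A$,
\item[\MA2] $(A\tr C)\wedge(B\tr C)\rightarrow(A\vee B\tr C)$,
\item[\MA3] $(A\tr B)\wedge(C\tr D)\rightarrow(A\wedge(B\rightarrow C)\tr D)$,
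\item[\NEC] from $A\rightarrow B$, infer $(C\tr A)\rightarrow(C\tr B)$ and
$(B\tr C)\rightarrow(A\tr C)$,
\item[\RA1] $[A]p\leftrightarrow(A\rightarrow p)$,
\item[\RA2] $[A]\bot\leftrightarrow\neg A$,
\item[\RA3] $[A]\top\leftrightarrow\top$,
\item[\RA4] $[A](B\vee C)\leftrightarrow(A\rightarrow[A]B\vee[A]C)$,
\item[\RA5] $[A](B\wedge C)\leftrightarrow[A]B\wedge[A]C$,
\item[\RA6] $[A](B\rightarrow C)\leftrightarrow([A]B\rightarrow[A]C)$,
\item[\RA7] $[A](B\tr C)\leftrightarrow(A\rightarrow(A\wedge[A]B\tr[A]C))$,
\item[\RA8] $[A][B]C\leftrightarrow[A\wedge[A]B]C$.
\end{description}
The logic $\Lequ$ has two more axioms:
\begin{description}
\item[\MA4] $(A\tr B)\rightarrow(A\rightarrow B)$,
\item[\MA5] $(A\tr B\vee(C\tr D))\rightarrow
((D\rightarrow(A\tr B))\rightarrow(C\rightarrow(A\tr B)))$.
\end{description}
A logic is {\em sound}\/ with respect to a class of frames when all its members
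are valid on that class, and {\em complete}\/ when it contains all formulas valid
on that class.

From now on, $\Lg$ is either $\Lmin$ or $\Lequ$, and $A\vdash B$ means that
$A\rightarrow B$ belongs to $\Lg$. We use \IPL\ and \MP\ without mention.
Proposition~\ref{prop:rules} collects the rules that $\rightarrow$ and $\tr$ have
in common.

\begin{proposition}\label{prop:rules}
Let $\circ$ be $\rightarrow$ or $\tr$. For all formulas $A,B,C,D$:
\begin{description}
\item[Weakening.] If $A\vdash C$ and $D\vdash B$, then
$C\circ D\vdash A\circ B$.
\item[Inclusion.] If $A\vdash B$, then $A\circ B$ belongs to $\Lg$.
\item[Cut.] $(A\circ(B\vee C))\wedge((A\wedge C)\circ B)\vdash A\circ B$.
\end{description}
\end{proposition}
\begin{proof}
For $\rightarrow$, these are facts of intuitionistic logic. For $\tr$, Weakening
is \NEC\ used twice, and Inclusion follows from \MA1\ and Weakening. As for Cut,
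put $E=B\vee(A\wedge C)$. The second conjunct gives $E\tr B$ by \MA1\ and \MA2.
Together with the first conjunct, this gives
$A\wedge(B\vee C\rightarrow E)\tr B$ by \MA3. Since
$A\vdash A\wedge(B\vee C\rightarrow E)$, Weakening gives $A\tr B$.
\qed
\end{proof}

Proposition~\ref{prop:reduction} removes announcements. Induction on subformulas
is enough for this, so we need no complexity measure.

\begin{proposition}\label{prop:reduction}
From each formula $A$ one can compute a modal formula $\tau(A)$ such that
$A\leftrightarrow\tau(A)$ belongs to $\Lg$.
\end{proposition}
\begin{proof}
Call a formula {\em reducible}\/ if it is equivalent in $\Lg$ to a modal formula.
Atoms and constants are reducible. Reducible formulas are closed under $\vee$ and
$\wedge$ and, by Weakening, under $\rightarrow$ and $\tr$. So it suffices to show,
by induction on $F$, that $[A]F$ is reducible for every reducible $A$.

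If $F$ is not of the form $[B]C$, then $[A]F$ is the left side of one of
\RA1--\RA7, and the right side is reducible by the induction hypothesis and the
closure properties above. Let $F=[B]C$. The hypothesis for $B$ shows that
$A\wedge[A]B$ is reducible. The hypothesis for $C$ then shows that
$[A\wedge[A]B]C$ is reducible, and \RA8\ applies. Each step constructs the
required modal formula explicitly.
\qed
\end{proof}

\begin{proposition}[Soundness]\label{prop:soundness}
$\Lmin$ and $\Lequ$ are sound with respect to $\Cmin$ and $\Cequ$, respectively.
\end{proposition}
\begin{proof}
Heredity gives \IPL. The cases of \MP, \MA1--\MA3\ and \NEC\ are immediate from
the truth conditions, and so is that of \MA4\ when $R$ is reflexive.

\smallskip\noindent
{\bf Case of \MA5:} Let $R$ be symmetric and let $s$ satisfy
$A\tr B\vee(C\tr D)$, $D\rightarrow(A\tr B)$ and $C$. Suppose $s\leq t$, $tRu$
and $u\models A$. Then $u\models B$ or $u\models C\tr D$. In the latter case,
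$uRt$ and $t\models C$ give $t\models D$. Hence $t\models A\tr B$, and again
$u\models B$. Thus $s\models A\tr B$.

\smallskip\noindent
{\bf Case of \RA1--\RA8:} Let $U$ be the set of worlds of a model $M$ at which
$A$ holds. Call a formula {\em guarded}\/ if it holds at a world $s$ as soon as
it holds at all $t\in U$ with $s\leq t$. Formulas of the forms $\top$,
$A\rightarrow F$, $[A]F$ and $[A\wedge G]F$ are guarded. So are conjunctions of
guarded formulas and implications with a guarded consequent. Both sides of each
axiom are therefore guarded, and by heredity it suffices to compare them at a
world $s\in U$.

All worlds above $s$ lie in $U$, so a prefix ``$A\rightarrow$'' makes no
difference at $s$. Now (\ref{eq:local}) turns \RA1--\RA6\ into the truth
conditions in $M^{+A}$. By (\ref{eq:local}) again, both sides of \RA7\ say that
$M^{+A},u\models C$ whenever $s\leq t$, $tRu$, $u\in U$ and $M^{+A},u\models B$.
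Finally, (\ref{eq:local}) shows that $A\wedge[A]B$ in $M$ and $B$ in $M^{+A}$
hold on the same set $U'$. Both sides of \RA8\ say that $C$ holds, in $M$
restricted to $U'$, at all $t\in U'$ with $s\leq t$.
\qed
\end{proof}

\section{Theories}\label{sec:theories}

This section provides the finite theories out of which the model will be built.
Fix a finite set $\Sigma$ of modal formulas closed under subformulas. For
$\Gamma\subseteq\Sigma$, put
\[
\textstyle\Gamma^{+}=\bigwedge\Gamma
\qquad\text{and}\qquad
\Gamma^{-}=\bigvee(\Sigma\setminus\Gamma).
\]
We call $\Gamma$ a {\em $\Sigma$-theory}\/ if $\Gamma^{+}\nvdash\Gamma^{-}$. In
that case no formula $C$ satisfies both $\Gamma^{+}\vdash C$ and
$C\vdash\Gamma^{-}$. Hence, for all $C\in\Sigma$,
\begin{equation}\label{eq:theory}
C\in\Gamma\ \text{ iff }\ \Gamma^{+}\vdash C,
\qquad\qquad
C\notin\Gamma\ \text{ iff }\ C\vdash\Gamma^{-}.
\end{equation}
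For $\Sigma$-theories $\Gamma$ and $\Delta$, we write $\Gamma\sees\Delta$ if
$D\in\Delta$ whenever $(C\tr D)\in\Gamma$ and $C\in\Delta$.

Proposition~\ref{prop:splitting} is the only construction of theories that we
need. Note that the formulas $H$, $A$ and $B$ in it need not belong to $\Sigma$.

\begin{proposition}[Splitting]\label{prop:splitting}
Let $\circ$ be $\rightarrow$ or $\tr$, and let $H,A,B$ be formulas such that
$H\nvdash A\circ B$. There is a $\Sigma$-theory $\Delta$ such that, for all
$C,D\in\Sigma$:
\begin{description}
\item[(i)] if $A\vdash C$, then $C\in\Delta$;
\item[(ii)] if $D\vdash B$, then $D\notin\Delta$;
\item[(iii)] if $H\vdash C\circ D$ and $C\in\Delta$, then $D\in\Delta$.
\end{description}
\end{proposition}
\begin{proof}
By Cut, if $H\nvdash A'\circ B'$, then for any formula $C$ we have
$H\nvdash(A'\wedge C)\circ B'$ or $H\nvdash A'\circ(B'\vee C)$. Starting from
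$A\circ B$, add the members of $\Sigma$ in this way, one at a time, to the left
or to the right. If $\Delta$ is the set of those added to the left, then
\begin{equation}\label{eq:split}
H\nvdash(A\wedge\Delta^{+})\circ(B\vee\Delta^{-}).
\end{equation}
By Inclusion, $A\wedge\Delta^{+}\nvdash B\vee\Delta^{-}$. Hence $\Delta$ is a
$\Sigma$-theory, $A$ implies no member of $\Sigma\setminus\Delta$, and no member
of $\Delta$ implies $B$. This gives (i) and (ii). If $C\in\Delta$ and
$D\in\Sigma\setminus\Delta$, then (\ref{eq:split}) and Weakening give
$H\nvdash C\circ D$, which is (iii).
\qed
\end{proof}

Two instances of it supply the witnesses for $\rightarrow$ and, in the case of
$\Lmin$, for $\tr$.

\begin{proposition}\label{prop:existence}
Let $\Gamma$ be a $\Sigma$-theory and let $A,B\in\Sigma$.
\begin{description}
\item[(a)] If $\Gamma^{+}\nvdash A\rightarrow B$, there is a $\Sigma$-theory
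$\Delta$ with $\Gamma\subseteq\Delta$, $A\in\Delta$ and $B\notin\Delta$.
\item[(b)] If $\Gamma^{+}\nvdash A\tr B$, there is a $\Sigma$-theory $\Lambda$
with $\Gamma\sees\Lambda$, $A\in\Lambda$ and $B\notin\Lambda$.
\end{description}
\end{proposition}
\begin{proof}
Apply Proposition~\ref{prop:splitting} to
$\top\nvdash(\Gamma^{+}\wedge A)\rightarrow B$ for (a), and to
$\Gamma^{+}\nvdash A\tr B$ for (b).
\qed
\end{proof}

A third instance supplies the two-way witnesses required for $\Lequ$.

\begin{proposition}\label{prop:symmetric}
Let $\Lg=\Lequ$, let $\Gamma$ be a $\Sigma$-theory and let
$(A\tr B)\in\Sigma\setminus\Gamma$. There are $\Sigma$-theories $\Delta$ and
$\Lambda$ with $\Gamma\subseteq\Delta$, $\Delta\sees\Lambda$,
$\Lambda\sees\Delta$, $A\in\Lambda$ and $B\notin\Lambda$.
\end{proposition}
\begin{proof}
Among the finitely many $\Sigma$-theories that include $\Gamma$ and omit
$A\tr B$, choose a maximal one, $\Delta$. By maximality and
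Proposition~\ref{prop:existence}(a), $\Delta^{+}\vdash D\rightarrow(A\tr B)$ for
every $D\in\Sigma\setminus\Delta$. Hence
$\Delta^{+}\vdash\Delta^{-}\rightarrow(A\tr B)$. On the other hand,
$\Delta^{+}\nvdash A\tr B$ by (\ref{eq:theory}). So \MA5, with $C=\Delta^{+}$ and
$D=\Delta^{-}$, yields
\[
\Delta^{+}\nvdash A\tr\bigl(B\vee(\Delta^{+}\tr\Delta^{-})\bigr).
\]
Let $\Lambda$ be the $\Sigma$-theory that Proposition~\ref{prop:splitting}
provides for this. By (i), (ii) and (iii), we have $A\in\Lambda$,
$B\notin\Lambda$ and $\Delta\sees\Lambda$. To see that $\Lambda\sees\Delta$, let
$(C\tr D)\in\Sigma$ with $C\in\Delta$ and $D\notin\Delta$. Weakening gives
$(C\tr D)\vdash(\Delta^{+}\tr\Delta^{-})$, so $(C\tr D)\notin\Lambda$ by (ii).
\qed
\end{proof}

\section{Completeness}\label{sec:completeness}

We now treat the two logics together. Let $\Sigma$ be as in
Section~\ref{sec:theories}. If $\Lg=\Lmin$, let $\Gamma\mathrel{S}\Delta$ mean
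that $\Gamma\sees\Delta$. If $\Lg=\Lequ$, let it mean that $\Gamma\sees\Delta$
and $\Delta\sees\Gamma$. The model $M_{\Sigma}=(W,{\leq},R,V)$ is defined as
follows:\footnote{The set $W$ is nonempty: by soundness,
Proposition~\ref{prop:splitting} applies to $\top\nvdash\top\rightarrow\bot$.}
\begin{itemize}
\item $W$ is the set of all ordered pairs $(\Gamma,\Gamma')$ of
$\Sigma$-theories;
\item $(\Gamma,\Gamma')\leq(\Delta,\Delta')$ iff $\Gamma\subseteq\Delta$;
\item $(\Gamma,\Gamma')\mathrel{R}(\Delta,\Delta')$ iff
$\{\Gamma,\Gamma'\}=\{\Delta,\Delta'\}$ and $\Gamma\mathrel{S}\Delta$;
\item $(\Gamma,\Gamma')\in V(p)$ iff $p\in\Gamma$.
\end{itemize}
If $\Lg=\Lequ$, the frame of $M_{\Sigma}$ belongs to $\Cequ$. Indeed, $S$ is then
symmetric by definition and reflexive by \MA4\ and (\ref{eq:theory}), so $R$ is
symmetric and reflexive too. Moreover, $R$ only relates worlds within one block
$\{(\Gamma,\Gamma'),(\Gamma',\Gamma)\}$, and a reflexive relation on a set with
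at most two elements is transitive.

\begin{proposition}[Truth Lemma]\label{prop:truth}
For all $A\in\Sigma$ and all $(\Gamma,\Gamma')\in W$, we have
$M_{\Sigma},(\Gamma,\Gamma')\models A$ if and only if $A\in\Gamma$.
\end{proposition}
\begin{proof}
We argue by induction on $A$. The atomic case is the definition of $V$. The first
half of (\ref{eq:theory}) settles $\top$ and $\wedge$, and the second half
settles $\bot$ and $\vee$.

\smallskip\noindent
{\bf Case $A=(B\rightarrow C)$:} If $A\in\Gamma$, then by (\ref{eq:theory}) every
$\Sigma$-theory $\Delta\supseteq\Gamma$ that contains $B$ contains $C$. So $A$
holds at $(\Gamma,\Gamma')$. If $A\notin\Gamma$, then (\ref{eq:theory}) and
Proposition~\ref{prop:existence}(a) give $\Delta\supseteq\Gamma$ with
$B\in\Delta$ and $C\notin\Delta$. The world $(\Delta,\Delta)$ shows that $A$
fails at $(\Gamma,\Gamma')$.

\smallskip\noindent
{\bf Case $A=(B\tr C)$:} Suppose $A\in\Gamma$ and
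$(\Gamma,\Gamma')\leq(\Delta,\Delta')\mathrel{R}(\Lambda,\Lambda')$. Then
$A\in\Delta$ and $\Delta\sees\Lambda$, so $B\in\Lambda$ implies $C\in\Lambda$.
Hence $A$ holds at $(\Gamma,\Gamma')$. Suppose now $A\notin\Gamma$. There are
$\Sigma$-theories $\Delta\supseteq\Gamma$ and $\Lambda$ with
$\Delta\mathrel{S}\Lambda$, $B\in\Lambda$ and $C\notin\Lambda$: for $\Lmin$ take
$\Delta=\Gamma$ and use (\ref{eq:theory}) and
Proposition~\ref{prop:existence}(b), and for $\Lequ$ use
Proposition~\ref{prop:symmetric}. Then
\[
(\Gamma,\Gamma')\leq(\Delta,\Lambda)\mathrel{R}(\Lambda,\Delta),
\]
and the last world satisfies $B$ but not $C$. Hence $A$ fails at
$(\Gamma,\Gamma')$.
\qed
\end{proof}

\begin{proposition}[Completeness]\label{prop:completeness}
$\Lmin$ and $\Lequ$ are complete with respect to $\Cmin$ and $\Cequ$,
respectively. More precisely, each formula $A\notin\Lg$ fails in a model whose
frame lies in the corresponding class and has at most $4^{n}$ worlds, where $n$
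is the number of subformulas of $\tau(A)$.
\end{proposition}
\begin{proof}
Let $A\notin\Lg$ and let $\Sigma$ be the set of subformulas of $\tau(A)$. By
Proposition~\ref{prop:reduction}, $\top\nvdash\top\rightarrow\tau(A)$. By
Proposition~\ref{prop:splitting}, some $\Sigma$-theory $\Gamma$ omits $\tau(A)$.
By Proposition~\ref{prop:truth}, $\tau(A)$ fails at $(\Gamma,\Gamma)$ in
$M_{\Sigma}$. The frame of $M_{\Sigma}$ lies in the required class and has at
most $2^{n}\cdot2^{n}$ worlds. By Proposition~\ref{prop:soundness},
$A\leftrightarrow\tau(A)$ holds throughout $M_{\Sigma}$, so $A$ fails at
$(\Gamma,\Gamma)$ as well.
\qed
\end{proof}

The bound on the size of the model has an immediate consequence.

\begin{proposition}\label{prop:decidability}
$\Lmin$ and $\Lequ$ are decidable.
\end{proposition}
\begin{proof}
Given $A$, compute $\tau(A)$ and $n$. Evaluate $A$ on all frames of the
corresponding class with at most $4^{n}$ worlds, up to isomorphism, under all
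valuations of the atoms of $A$. By Propositions~\ref{prop:soundness}
and~\ref{prop:completeness}, $A\in\Lg$ exactly when no countermodel is found.
\qed
\end{proof}

\section{Conclusion}

Both completeness theorems of~\cite{BDGL} follow from a cut rule applied to a
finite set of formulas. We end with two questions that this argument does not
settle.

\medskip\noindent
First, the bound of Proposition~\ref{prop:completeness} is exponential in the
number of subformulas of $\tau(A)$, and $\tau(A)$ may itself be much larger than
$A$. We have not determined the complexity of $\Lmin$ or of $\Lequ$.

\medskip\noindent
Second, Balbiani {\em et al.}\/~\cite{BDGL} propose extensions with a dual of
$\tr$ and with common or distributed knowledge. Finite theories are the usual
tool for iteration operators in the classical setting~\cite{KP}, so one may ask
whether Propositions~\ref{prop:splitting} and~\ref{prop:symmetric} can also be
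used to axiomatize common knowledge over these frames.

\begin{thebibliography}{99}

\bibitem{BDGL}
Balbiani, P., van Ditmarsch, H., Gencer, \c{C}., Lerouvillois, C.:
A minimal intuitionistic public announcement logic.
arXiv:2611.14408 (2026)

\bibitem{CJ}
Celani, S., Jansana, R.:
Bounded distributive lattices with strict implication.
Mathematical Logic Quarterly 51, 219--246 (2005)

\bibitem{CZ}
Chagrov, A., Zakharyaschev, M.:
Modal Logic. Oxford University Press (1997)

\bibitem{DHK}
van Ditmarsch, H., van der Hoek, W., Kooi, B.:
Dynamic Epistemic Logic. Springer (2007)

\bibitem{GL}
de Groot, J., Litak, T.:
Relational semantics for flat Heyting-Lewis logic.
arXiv:2603.28402 (2026)

\bibitem{Iemhoff}
Iemhoff, R.:
Preservativity logic: an analogue of interpretability logic for constructive
theories.
Mathematical Logic Quarterly 49, 230--249 (2003)

\bibitem{IJZ}
Iemhoff, R., de Jongh, D., Zhou, C.:
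Properties of intuitionistic provability and preservativity logics.
Logic Journal of the IGPL 13, 615--636 (2005)

\bibitem{KP}
Kozen, D., Parikh, R.:
An elementary proof of the completeness of PDL.
Theoretical Computer Science 14, 113--118 (1981)

\bibitem{LV}
Litak, T., Visser, A.:
Lewis meets Brouwer: constructive strict implication.
Indagationes Mathematicae 29, 36--90 (2018)

\bibitem{MPS}
Ma, M., Palmigiano, A., Sadrzadeh, M.:
Algebraic semantics and model completeness for intuitionistic public announcement
logic.
Annals of Pure and Applied Logic 165, 963--995 (2014)

\bibitem{Plaza}
Plaza, J.:
Logics of public communications.
In: Proceedings of the Fourth International Symposium on Methodologies for
Intelligent Systems: Poster Session Program, pp.~201--216 (1989)

\bibitem{Scott}
Scott, D.:
Completeness and axiomatizability in many-valued logic.
In: Proceedings of the Tarski Symposium, pp.~411--435. American Mathematical
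Society (1974)

\bibitem{WC}
Wang, Y., Cao, Q.:
On axiomatizations of public announcement logic.
Synthese 190 (Suppl.~1), 103--134 (2013)

\end{thebibliography}
\end{document}
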